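# Convergence Rates for Restarted GMRES from the Absence of Stalling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsingular matrix, GMRES(m) converges from every initial vector exactly when it stalls on no nonzero residual. We show that this qualitative condition forces a rate of convergence once the restart length is doubled. If it holds and the condition number is $\kappa$, then each cycle of GMRES(2m) multiplies the squared residual norm by at most $1-1/(49\sum_{j=1}^m\kappa^{2j})$. No shorter restart length has a rate depending only on $m$ and $\kappa$. Under the same condition, $102\,m\sum_{j=1}^m\kappa^j$ steps of unrestarted GMRES halve the residual norm. Both estimates are optimal up to absolute constants when $\kappa=1$ or $\kappa\ge2$, and both hold for bounded invertible operators on Hilbert space.

**Keywords:** restarted GMRES, stagnation, condition number, convergence estimates.

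**AMS(MOS) classifications:** 65F10, 15A60, 65J10

## 1. Introduction.

The GMRES method of Saad and Schultz [13] is usually restarted every $m$ steps, and the restarted method, GMRES(m), may stall. Strikwerda and Stodder [15, Theorem 3.1] proved that GMRES(m) converges for a nonsingular matrix $A$ and all initial vectors if and only if the set

$$\mathcal V_m=\{v:(v,A^jv)=0\quad\text{for}\quad 1\le j\le m\}$$

consists of the zero vector alone. Faber, Joubert, Knill, and Manteuffel [8] give the same criterion in terms of a generalized field of values.

The criterion says nothing about speed. The rate in [15, Theorem 6.1] involves a minimum over all starting vectors, which tends to zero as $A$ approaches a matrix that stalls. Elman's bound [6] and its extensions to polynomials in $A$ [14] and to other inner products [7] likewise need a margin of definiteness.

In this paper we show that no margin is needed if the restart length is doubled. Let $\kappa$ be the condition number of $A$, and put

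$$S_1=\sum_{j=1}^m\kappa^j,\qquad S_2=\sum_{j=1}^m\kappa^{2j}.$$

Assuming only that $\mathcal V_m=\{0\}$, we prove that the residual after $\ell$ cycles of GMRES(2m) satisfies

$$\|r^\ell\|^2\le\Big(1-\frac1{49\,S_2}\Big)^{\ell}\|r^0\|^2,$$

and that $102\,mS_1$ steps without restarting halve the residual norm. Neither the dimension nor the eigenvectors of $A$ enter. The length $2m$ is the least for which such a bound exists, and the orders of both estimates are optimal when $\kappa=1$ or $\kappa\ge2$. The first estimate rests on a new necessary and sufficient condition for convergence.

Bounds without a margin are known for $m=1$, where the hypothesis says that a scalar multiple of $A$ is positive definite. The extragradient estimate of Azizian, Mitliagkas, Lacoste-Julien, and Gidel [2] then gives the factor $1-c\kappa^{-2}$ for two steps. The spectral sets of Crouzeix and Greenbaum [5] reduce longer runs to approximation on a half annulus. Under a different hypothesis, Chen, Epperly, Mahoney, Meyer, and Urschel [4] determine the order of the number of steps for normal matrices with no eigenvalues in a sector. For nonnormal matrices their bound involves the conditioning of the eigenvectors. The difficulty for general $m$ is that GMRES(m) can converge although no combination of $A,\dots,A^m$ is positive definite [8].

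Section 2 describes the method and fixes the notation. Section 3 contains the convergence condition and the estimate for GMRES(2m). Examples of slow convergence are given in section 4, and longer cycles are treated in section 5. The upper and lower bounds are compared in section 6, and section 7 concerns Hilbert space.

## 2. Description of the Method.

The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, the inner product is linear in its first argument, and arithmetic is exact. We allow $A$ to be any bounded invertible operator on a Hilbert space over $\mathbb F$, and we say *matrix* when the dimension must be finite.

Let $\kappa$ be any number with $\kappa\ge\|A\|\,\|A^{-1}\|$. Scaling $A$ changes neither $\mathcal V_m$ nor the residuals generated from a given initial residual, so we assume that

$$\|x\|\le\|Ax\|\le\kappa\|x\|\quad\text{for all }x. \tag{2.1}$$

Let $\mathcal G_k$ be the space of polynomials $g(z)=g_1z+\dots+g_kz^k$ with coefficients in $\mathbb F$, and let $|g|^2=\sum|g_j|^2$. For $g\in\mathcal G_m$ we have

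$$\|g(A)\|\le\sum_{j=1}^m|g_j|\kappa^j\le\sqrt{S_2}\,|g|. \tag{2.2}$$

We write $H_g=\frac12\big(g(A)+g(A)^*\big)$.

Consider one cycle of GMRES(k) whose initial residual is a unit vector $v$. With $U=\{g(A)v:g\in\mathcal G_k\}$, write

$$v=r+u,\qquad u\in U,\quad r\perp U,\qquad \psi=\|r\|,\quad \varepsilon=\|u\|. \tag{2.3}$$

The new residual is $r$, and $\psi^2+\varepsilon^2=1$. Since $r\perp U$,

$$|(g(A)v,v)|\le\varepsilon\,\|g(A)v\|\quad\text{for }g\in\mathcal G_k. \tag{2.4}$$

For a polynomial $p$ of degree at most $k$, the vector $p(A)v-p(0)r$ lies in $U$. Hence

$$\|p(A)v\|\ge\psi\,|p(0)|. \tag{2.5}$$

The cycle *stalls* if $r=v$, which happens exactly when $v\in\mathcal V_k$. We say that GMRES(k) *converges* if the residuals of repeated cycles tend to zero for every initial residual.

Let $\psi_k(A)$ be the supremum of $\psi$ over all unit vectors $v$. It is nonincreasing in $k$. Restarting cannot give a smaller residual than continuing, so

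$$\psi_{k+l}(A)\le\psi_k(A)\,\psi_l(A). \tag{2.6}$$

## 3. Stalling of GMRES(m) and the Rate of GMRES(2m).

For a matrix, GMRES(m) converges if some $H_g$ with $g\in\mathcal G_m$ is positive definite [15, Theorem 5.4]. The converse is false [8]. We first show that a local form of the converse is true.

For a vector $w$, let $Q(w)\in\mathcal G_m$ be the polynomial with coefficients $(w,A^jw)$, and put

$$\gamma=\inf_{\|w\|=1}|Q(w)|\ge0.$$

The set $\mathcal V_m$ is the zero set of $Q$. If $Q(w)\neq0$, then

$$(H_gw,w)=|Q(w)|\ge\gamma\|w\|^2\quad\text{for}\quad g=Q(w)/|Q(w)|. \tag{3.1}$$

**Theorem 3.1.** *Suppose that $\mathcal V_m=\{0\}$. Then for every vector $v$ there is a $g\in\mathcal G_m$ with $|g|=1$ such that $v$ lies in the spectral subspace of $H_g$ for the interval $[\gamma,\infty)$.*

**Proof.**

Let $\chi(t)=\max(\gamma-t,0)$. We must find $g$ with $|g|=1$ and $\chi(H_g)v=0$. Suppose that there is none, so that in particular $v\ne0$. On the closed unit ball of $\mathcal G_m$ define

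$$w(g)=(1-|g|)\,v+\chi(H_g)v.$$

This map is continuous, because $\chi$ is a uniform limit of polynomials on bounded intervals. It does not vanish for $|g|=1$, by assumption. It does not vanish for $|g|<1$ either, since $\chi(H_g)$ is positive semidefinite and so $(w(g),v)>0$.

Because $\mathcal V_m=\{0\}$, the map

$$g\mapsto Q(w(g))/|Q(w(g))|$$

is defined and continuous on the ball. By Brouwer's theorem it has a fixed point $g$, and necessarily $|g|=1$. For $w=w(g)=\chi(H_g)v$, relation (3.1) gives $(H_gw,w)\ge\gamma\|w\|^2$. On the other hand, $(\gamma-t)\chi(t)^2=\chi(t)^3$, and therefore

$$\gamma\|w\|^2-(H_gw,w)=(\chi(H_g)^3v,v)>0.$$

This is a contradiction. ∎

Topological arguments relating the zeros of a system of quadratic forms to the positive eigenspaces of their combinations are well established; see Agrachev and Lerario [1]. The form above is useful here because $v$ can be prescribed.

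**Theorem 3.2.** *For a nonsingular matrix $A$, GMRES(m) converges if and only if every nonzero vector is, for some $g\in\mathcal G_m$ depending on the vector, a sum of eigenvectors of $H_g$ with positive eigenvalues.*

**Proof.**

By [15, Theorem 3.1], convergence is equivalent to $\mathcal V_m=\{0\}$. If this holds, then $\gamma>0$ by compactness, and Theorem 3.1 applies. Conversely, a nonzero vector $v$ of the stated form has $(H_gv,v)>0$, so it is not in $\mathcal V_m$. ∎

To turn this into a rate we need to know that $g(A)v$ is not small. This is automatic when GMRES makes little progress from $v$.

**Lemma 3.3.** *Let $v$ be a unit vector and let $\varepsilon$ be given by (2.3) with $k\ge m$. Under the scaling (2.1),*

$$\|g(A)v\|\ge(1-\varepsilon\sqrt m)\,|g|\quad\text{for all }g\in\mathcal G_m.$$

**Proof.**

We may assume that $\varepsilon\sqrt m<1$. Choose $t$ with $\varepsilon\sqrt m<t<1$. Define $x_{m+1}=0$ and $x_j=g_jv+Ax_{j+1}$ for $j=m,\dots,1$, so that $g(A)v=Ax_1$. Each $Ax_{j+1}$ lies in $U$. By (2.4) and (2.1),

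$$
\begin{aligned}
\|x_j\|^2&\ge|g_j|^2-2\varepsilon|g_j|\,\|Ax_{j+1}\|+\|Ax_{j+1}\|^2\\
&\ge(1-t)|g_j|^2+(1-\varepsilon^2/t)\|Ax_{j+1}\|^2\\
&\ge(1-t)|g_j|^2+(1-t/m)\|x_{j+1}\|^2 .
\end{aligned}
$$

It follows that

$$\|g(A)v\|^2\ge\|x_1\|^2\ge(1-t)(1-t/m)^m|g|^2\ge(1-t)^2|g|^2.$$

Now let $t$ decrease to $\varepsilon\sqrt m$. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Let $A$ be a nonsingular matrix, or a bounded invertible operator, with condition number at most $\kappa$. If $\mathcal V_m=\{0\}$, then*

$$\psi_{2m}(A)^2\le1-\frac1{49\,S_2}. \tag{3.2}$$

**Proof.**

Let $v$ be a unit vector, and define $\varepsilon$ by (2.3) with $k=2m$. Take $g$ from Theorem 3.1, and write $G=g(A)$, $H=H_g$, and $s=\sqrt{S_2}$. By (2.2), $\|H\|\le\|G\|\le s$. Thus $v$ lies in the spectral subspace of $H$ for $[0,s]$, and with (2.4) we obtain

$$\|Hv\|^2\le s\,(Hv,v)=s\,\mathrm{Re}\,(Gv,v)\le s\varepsilon\|Gv\|.$$

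The polynomial $g^2$ belongs to $\mathcal G_{2m}$, so (2.4) also gives

$$|(G^2v,v)|\le\varepsilon\|G^2v\|\le s\varepsilon\|Gv\|.$$

We insert these two estimates in the identity

$$\|Gv\|^2+\|G^*v\|^2=4\|Hv\|^2-2\,\mathrm{Re}\,(G^2v,v)$$

and find that $\|Gv\|\le6s\varepsilon$. By Lemma 3.3,

$$1-\varepsilon\sqrt m\le6s\varepsilon.$$

Since $\sqrt m\le s$, we have $\varepsilon\ge1/(7s)$. This proves (3.2). ∎

The theorem can also be used as a test. Suppose that a single cycle of GMRES(2m), from any starting vector, reduces the residual by less than (3.2) requires. Then there is a nonzero residual on which GMRES(m) stalls exactly.

## 4. Examples.

Let $\Psi_k(m,\kappa)$ be the supremum of $\psi_k(A)$ over all matrices, of any order, that have $\mathcal V_m=\{0\}$ and condition number at most $\kappa$. In this section we bound $\Psi_k$ from below using real normal matrices. The minimax step in the next proof is the known equality of worst-case and ideal GMRES for normal matrices; see [9].

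**Lemma 4.1.** *Let $g\in\mathcal G_m$ have real coefficients, and suppose that*

$$\Omega=\{z:1\le|z|\le\kappa,\ \mathrm{Re}\,g(z)>0\}$$

*is not empty. Then there is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and $|p(z)|\le\Psi_k(m,\kappa)$ on the closure of $\Omega$.*

**Proof.**

Choose distinct points $\lambda_j=a_j+ib_j$ of $\Omega$, with $b_j>0$, which together with their conjugates are dense in $\Omega$. Let $A_l$ be block diagonal with blocks

$$\begin{pmatrix}a_j&-b_j\\ b_j&a_j\end{pmatrix},\qquad j=1,\dots,l.$$

Its singular values are the $|\lambda_j|$, and $H_g$ has the positive eigenvalues $\mathrm{Re}\,g(\lambda_j)$. Hence $A_l$ is admissible in the definition of $\Psi_k$, over either field. From a real residual, real and complex GMRES coincide.

For a real unit vector $v$ and a real polynomial $p$,

$$\|p(A_l)v\|^2=\sum_{j=1}^l\omega_j|p(\lambda_j)|^2,$$

where $\omega_j$ is the squared norm of the $j$th block of $v$. This expression is convex in $p$ and linear in $\omega$, which ranges over a simplex. By the minimax theorem, for $l>k$ there is a real polynomial $p_l$ of degree at most $k$ with $p_l(0)=1$ and $|p_l(\lambda_j)|\le\Psi_k$ for $j\le l$.

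The $p_l$ are bounded at $k+1$ fixed points, so a subsequence converges. Its limit has the required properties. ∎

**Example 1.**

Take $g(z)=z^m$ and put $K=\kappa^m$. The closure of $\Omega$ contains all $z$ with $-z^{2m}\in[1,K^2]$. Let $p$ be given by Lemma 4.1. The average of $p(\zeta z)$ over the $2m$th roots of unity $\zeta$ has the form $P(-z^{2m})$. Here $P$ has degree at most $q=\lfloor k/(2m)\rfloor$, $P(0)=1$, and $|P(t)|\le\Psi_k$ for $t\in[1,K^2]$.

If $k<2m$, then $P$ is the constant 1. If $\kappa>1$, the extremal property of the Chebyshev polynomial $T_q$ gives

$$\max_{1\le t\le K^2}|P(t)|\ge 1\Big/T_q\Big(\frac{K^2+1}{K^2-1}\Big)=\frac1{\cosh\big(2q\operatorname{artanh}(1/K)\big)}.$$

We have proved the following theorem.

**Theorem 4.2.** *For every $m\ge1$ and $\kappa\ge1$, we have $\Psi_k(m,\kappa)=1$ when $k<2m$. For $\kappa>1$ and every $k$,*

$$\Psi_k(m,\kappa)\ge\frac1{\cosh\big(2\lfloor k/(2m)\rfloor\operatorname{artanh}\kappa^{-m}\big)}. \tag{4.1}$$

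Thus the restart length in Theorem 3.4 cannot be lowered, even for orthogonal matrices. For $k=2m$, (4.1) gives $1-\Psi_{2m}^2\le4\kappa^{-2m}$, so the exponent of $\kappa$ cannot be lowered either.

**Example 2.**

This example shows that the sums $S_1$ and $S_2$ cannot be replaced by their last terms. Let $\kappa=1$ and $\alpha=\pi/(m+1)$, and consider

$$T(\theta)=\frac{1+\cos(m+1)\theta}{\cos\alpha-\cos\theta}.$$

The numerator is a polynomial in $\cos\theta$ that vanishes when $\cos\theta=\cos\alpha$. So $T$ is a cosine polynomial of degree $m$. The numerator has double zeros at the $m+1$ equally spaced points $(2j+1)\alpha$, and the zeros of the denominator are simple. Hence $T$ vanishes at all these points. Its constant term is its average over them, and is therefore zero.

It follows that $T(\theta)=\mathrm{Re}\,g(e^{i\theta})$ for a real $g\in\mathcal G_m$. The closure of $\Omega$ is the arc $\alpha\le|\theta|\le\pi$.

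This arc has logarithmic capacity $\cos(\alpha/2)$. On any compact set, the maximum modulus of a monic polynomial of degree $k$ is at least the $k$th power of the capacity. Both facts are in [12, Chapter 5]. Applying them to the monic polynomial $z^kp(1/z)$, with $p$ from Lemma 4.1, we obtain

$$\Psi_k(m,1)\ge\cos^k\frac{\pi}{2m+2}. \tag{4.2}$$

In particular, $1-\Psi_{2m}(m,1)^2\le2m\sin^2(\alpha/2)\le5/m$.

We have $S_2=m$ for $\kappa=1$, and $S_2\le\frac43\kappa^{2m}$ for $\kappa\ge2$. The two examples and Theorem 3.4 therefore give

$$\frac1{49\,S_2}\le1-\Psi_{2m}(m,\kappa)^2\le\frac6{S_2}\qquad\text{if }\kappa=1\text{ or }\kappa\ge2. \tag{4.3}$$

## 5. An Estimate for Longer Cycles.

For $\kappa\ge2$, Theorem 3.4 guarantees that the residual is halved after $O(m\kappa^{2m})$ steps. We now show that longer cycles need only $O(m\kappa^m)$ steps, which is the order of the lower bound in Example 1.

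We write $\int\cdot\,d\mu$ for the mean value over the unit circle. If $\mathbb F=\mathbb R$, complex polynomials in $A$ act on the complexified space. There (2.1) remains true, and $r$ is orthogonal to the complex span of $U$. So (2.5) holds for complex $p$ as well.

The first step strengthens (2.5). It uses reflection of zeros, as in the proof of Landau's inequality given by Mignotte [11].

**Lemma 5.1.** *With the scaling (2.1) and the notation (2.3), every nonzero complex polynomial $p$ of degree at most $k$ satisfies*

$$\|p(A)v\|\ge\psi\exp\int\log|p(z)|\,d\mu(z).$$

**Proof.**

For $|\zeta|<1$ and any vector $x$,

$$\|(A-\zeta I)x\|^2-\|(I-\bar\zeta A)x\|^2=(1-|\zeta|^2)(\|Ax\|^2-\|x\|^2)\ge0.$$

Form $\tilde p$ from $p$ by replacing each factor $z-\zeta$ with $|\zeta|<1$ by $1-\bar\zeta z$. The factors commute, so we may apply the inequality to one of them at a time. This gives $\|p(A)v\|\ge\|\tilde p(A)v\|$. By Jensen's formula, $|\tilde p(0)|=\exp\int\log|p(z)|\,d\mu(z)$. Now apply (2.5) to $\tilde p$. ∎

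**Theorem 5.2.** *Let $A$ be a nonsingular matrix, or a bounded invertible operator, with condition number at most $\kappa$. If $\mathcal V_m=\{0\}$, then for every integer $n$ with $2^n\ge30\,S_1$,*

$$\psi_{nm}(A)^2\le\Big(1+\Big(\frac n{50\,S_1}\Big)^2\Big)^{-1}. \tag{5.1}$$

*In particular, from any initial vector, unrestarted GMRES halves the residual norm in at most $102\,mS_1$ steps.*

The proof begins by minimizing the norm over a group orbit, an idea familiar from the work of Kempf and Ness [10].

**Proof.**

Fix a unit vector $v$ and use the notation (2.3) with $k=nm$. We may assume that $\psi>0$. Put $R=n/11$, and consider

$$F(g)=\|e^{-g(A)}v\|^2$$

on the compact set of all $g\in\mathcal G_m$ with $\sum|g_j|\kappa^j\le R$.

Polynomials in $A$ commute. Hence the derivative of $F$ at $g$ in the direction $h$ is $-2\,\mathrm{Re}\,(h(A)w,w)$, where $w=e^{-g(A)}v\neq0$. At an interior minimum this would vanish for all $h\in\mathcal G_m$, and $w$ would lie in $\mathcal V_m$. So the minimum is attained on the boundary. Since $F(0)=1$, there is a $g\in\mathcal G_m$ with

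$$\sum_{j=1}^m|g_j|\kappa^j=R,\qquad\|e^{-g(A)}v\|\le1. \tag{5.2}$$

Next we replace the exponential by the polynomial $f=\sum_{j=0}^n(-g)^j/j!$. It is not constant, its degree is at most $k$, and $f(0)=1$. Put

$$\eta=\sum_{j>n}\frac{R^j}{j!}\le\frac{e^{11R}}{11^{n+1}}\le\frac{4^{-n}}{11}.$$

We have $\|g(A)\|\le R$, and $|g(z)|\le R$ on the unit circle. Therefore

$$\|f(A)v\|\le1+\eta,\qquad |e^{-g(z)}|\le|f(z)|+\eta\quad\text{for }|z|=1. \tag{5.3}$$

Write $f(A)v=r+y$ with $y\in U$. Then

$$\|y\|^2\le(1+\eta)^2-\psi^2=\varepsilon^2+2\eta+\eta^2\le\varepsilon^2+4^{-n-1}.$$

So the number $\tau=(\|y\|+\varepsilon)/(2\psi)$ satisfies

$$\psi\tau\le\varepsilon+2^{-n}/4. \tag{5.4}$$

We now bound the coefficients of $g$ in terms of $\tau$. Let $\sigma=\operatorname{arsinh}\tau$. For $|c|=1$,

$$\|f(A)v-cv\|^2=|1-c|^2\psi^2+\|y-cu\|^2\le\psi^2\big(|1-c|^2+4\tau^2\big)=\psi^2\,|e^\sigma-ce^{-\sigma}|^2.$$

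Lemma 5.1, applied to $f-c$, gives

$$\int\log|f(z)-c|\,d\mu(z)\le\log|e^\sigma-ce^{-\sigma}|.$$

We average over $c$, as in Cartan's identity, using $\int\log|a-c|\,d\mu(c)=\log^+|a|$. The order of integration may be exchanged because the integrand is bounded above. The result is

$$\int\log^+|f(z)|\,d\mu(z)\le\sigma\le\tau.$$

The function $\log^+$ is nondecreasing with Lipschitz constant 1, so (5.3) yields

$$\int\max(-\mathrm{Re}\,g(z),0)\,d\mu(z)\le\tau+\eta.$$

The mean of $\mathrm{Re}\,g$ is zero, and hence $\int|\mathrm{Re}\,g(z)|\,d\mu(z)\le2(\tau+\eta)$. Since $g_j=2\int\bar z^{\,j}\,\mathrm{Re}\,g(z)\,d\mu(z)$, we conclude that $|g_j|\le4(\tau+\eta)$ for every $j$.

By (5.2) we now have $n/11\le4S_1(\tau+\eta)$. We multiply by $\psi/(4S_1)$ and use (5.4), the bound $\eta\le2^{-n}/12$, and the hypothesis on $n$. This gives

$$\frac{n\psi}{44\,S_1}\le\varepsilon+\frac{2^{-n}}3\le\varepsilon+\frac1{90\,S_1}.$$

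Because $1\le\psi+\varepsilon$, $S_1\ge1$, and $n\ge5$, the last term is at most $n\psi/(450S_1)+\varepsilon/90$. Thus

$$\varepsilon\ge\frac{90}{91}\Big(\frac1{44}-\frac1{450}\Big)\frac{n\psi}{S_1}\ge\frac{n\psi}{50\,S_1}.$$

Together with $\psi^2+\varepsilon^2=1$, this proves (5.1).

Finally, $n=\lceil50S_1\rceil$ is admissible and gives $\psi_{nm}(A)^2\le1/2$. By (2.6), $\psi_{2nm}(A)\le1/2$, and $2nm\le102\,mS_1$. ∎

## 6. Special Cases.

In this section we compare the estimates with the examples for restart lengths $k\ge2m$. For condition number one they agree up to a constant for every such $k$.

**Theorem 6.1.** *For all $m\ge1$ and $k\ge2m$,*

$$\frac{k}{392\,m^2}\le-\log\Psi_k(m,1)\le\frac{2k}{m^2}.$$

**Proof.**

Theorem 3.4 gives $-\log\Psi_{2m}\ge1/(98m)$. The left inequality follows from (2.6), since $\lfloor k/(2m)\rfloor\ge k/(4m)$. The right inequality follows from (4.2) and the bound $-\log\cos t\le2t^2/\pi$ for $0\le t\le\pi/4$. ∎

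**Theorem 6.2.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$ and $k\ge2m$, and put $n=\lfloor k/m\rfloor$ and $x=n/\kappa^m$. If $n=2$ or $2^n\ge60\,\kappa^m$, then*

$$c\min(x,x^2)\le-\log\Psi_k(m,\kappa)\le C\min(x,x^2).$$

*For the remaining values of $n$, the same holds with the left side divided by $\log_2(60\,\kappa^m)$.*

**Proof.**

With $K=\kappa^m\ge2$ we have $S_1\le2K$, $S_2\le\frac43K^2$, and $\operatorname{artanh}(1/K)\le1.1/K$. The right inequality follows for all $n$ from (4.1), since $2\lfloor k/(2m)\rfloor\le n$ and $\log\cosh t\le\min(t,t^2/2)$ for $t\ge0$.

Theorem 3.4 and (2.6) give, for every $n\ge2$,

$$-\log\Psi_k\ge\frac{\lfloor n/2\rfloor}{98\,S_2}\ge\frac{x^2}{392\,n}.$$

This settles the cases $n=2$ and $2^n<60K$.

Suppose that $2^n\ge60K$, and let $n_0=\lceil100K\rceil$. Theorem 5.2 gives

$$-\log\Psi_k\ge\tfrac12\log\big(1+10^{-4}x^2\big).$$

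If $n\le n_0$, then $x\le101$, and this bound is at least a constant multiple of $x^2$. If $n>n_0$, we apply Theorem 5.2 with $n_0$ and use (2.6). We obtain $-\log\Psi_k\ge\frac12\lfloor n/n_0\rfloor\log2$, which is at least a constant multiple of $x$. ∎

## 7. GMRES(m) in Hilbert Space.

The criterion of [15] depends on compactness of the unit sphere. For operators, Blechta [3] characterizes linear and strictly monotone convergence of GMRES taken one step at a time. The next theorem shows what becomes of the criterion for a general restart length.

**Theorem 7.1.** *Let $A$ be a bounded invertible operator on a Hilbert space. If GMRES(m) converges, then $\mathcal V_m=\{0\}$. If $\mathcal V_m=\{0\}$, then GMRES(k) converges at a uniform geometric rate for every $k\ge2m$.*

*For each $m$ there is a bounded invertible operator with $\mathcal V_m=\{0\}$ for which GMRES(k) fails to converge for every $k<2m$.*

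**Proof.**

The first statement holds because a residual in $\mathcal V_m$ is never changed. The second follows from Theorem 3.4.

For the last statement, let $\phi$ be the conformal map of the unit disk onto the half annulus $\{1<|z|<2,\ \mathrm{Re}\,z>0\}$ with $\phi(0)=3/2$ and $\phi'(0)>0$. By symmetry its Taylor coefficients are real. It extends to a homeomorphism of the closures. On the unit circle $\mathrm{Re}\,\phi\ge0$, with equality on an arc $\Gamma$ and strict inequality on another arc.

Let $X$ be the space of functions in the Hardy space $H^2$ with Taylor coefficients in $\mathbb F$, and let $B$ be multiplication by $\phi$ on $X$. Both $\phi$ and $1/\phi$ are bounded, so $B$ is bounded and invertible. A nonzero function in $H^2$ is nonzero almost everywhere on the circle. Hence

$$\mathrm{Re}\,(Bx,x)=\int\mathrm{Re}\,\phi(z)\,|x(z)|^2\,d\mu(z)>0\quad\text{for }x\neq0.$$

On $X^m$ define

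$$A(x_1,\dots,x_m)=(Bx_m,x_1,\dots,x_{m-1}).$$

Then $A^m$ acts as $B$ on each component, and so $\mathcal V_m=\{0\}$.

Let $k<2m$, and consider a residual $r=(x,0,\dots,0)$ in which $x\ne0$ has real coefficients. For $1\le j\le k$ with $j\ne m$, the vector $A^jr$ has first component zero. It is therefore orthogonal to both $r$ and $A^mr=(Bx,0,\dots,0)$. A cycle of GMRES(k) thus produces the residual $((1-a\phi)x,0,\dots,0)$, where $a=0$ if $k<m$ and $a=(x,Bx)/\|Bx\|^2$ otherwise.

The number $a$ is real, so the new residual has the same form, and $|1-a\phi(z)|\ge1$ on $\Gamma$. If we start from $x=1$, every residual has squared norm at least $\mu(\Gamma)>0$. ∎

## 8. Conclusions.

The condition $\mathcal V_m=\{0\}$, which decides whether GMRES(m) converges for a matrix, also yields convergence rates depending only on $m$ and the condition number. Such rates exist exactly for restart lengths of at least $2m$, and they hold in Hilbert space as well.

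Two questions of sharpness remain open. For $1<\kappa<2$ our examples give the correct power of $\kappa$, but we have not shown that $S_1$ and $S_2$ have the correct order uniformly in $m$ and $\kappa$. For $\kappa\ge2$ a logarithmic factor separates the bounds of Theorem 6.2 in the range $2<n<\log_2(60\,\kappa^m)$.
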